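\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\qed{ \rule{.08in}{.08in}}

\title{\LARGE \bf On the Modified DeGroot-Friedkin Model with Lagged Self-Confidence: A Sharp Step-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies reflected appraisal when self-confidence lags behind perceived social power. We consider the Modified DeGroot-Friedkin model of Xu, Liu, and Ba\c{s}ar with a step size $h\in(0,1]$, where $h=1$ is their update. Perceived power is exchanged synchronously, but each individual may base her self-confidence on any of her past perceptions. The lags may be heterogeneous, time-varying, and unbounded, provided that old information is eventually forgotten. We show that the largest step size which guarantees convergence is exactly $\frac12$. If $h\le\frac12$, then on every fixed strongly connected network of $n\ge3$ individuals, from every non-autocratic initial condition, and under all such lags, self-confidence converges to the limit of the original DeGroot-Friedkin model. The convergence is exponential if the lags are bounded and the network is not a star. The same conclusions hold for the continuous-time self-appraisal model. For every $h>\frac12$, in contrast, there is a directed ring on which bounded delays sustain a periodic oscillation. For $h=1$, a delay of one step suffices.
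\end{abstract}

\section{Introduction}
People who discuss many issues together learn how much their opinions count, and they adjust their self-confidence accordingly. They do not all do so at once. One person reacts to the latest meeting, another to an average over the past year, and a third to her best day. A theory of social power is convincing only if its predictions survive such differences, which an observer can rarely measure.

The DeGroot-Friedkin model of Jia et al.\ \cite{Jia15} combines DeGroot averaging \cite{DeGroot} with the reflected appraisal mechanism of Friedkin \cite{Friedkin}. It predicts a limiting distribution of power that depends only on eigenvector centrality. The model assumes that every issue is discussed until consensus, and that everybody then learns her exact power. Xu, Liu, and Ba\c{s}ar \cite{Xu} asked whether the prediction can be reached through local interactions and without this wait. In their Modified DeGroot-Friedkin model, individuals estimate their power by a distributed recursion, and all of them adopt the estimate as their self-confidence every $T$ steps. They proved convergence for $T=1$ and doubly stochastic interaction matrices.

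The case $T=1$ is now well understood. Jia, Friedkin, and Bullo \cite{Jia20} proved convergence for all irreducible interaction matrices, as conjectured in \cite{Xu}. Askarzadeh et al.\ \cite{Askarzadeh} studied variants by $\ell_1$ contraction. Chen et al.\ \cite{Chen} introduced a continuous-time version and proved its convergence on rooted graphs whose relative weights are at most $\frac12$. Switching networks are treated in \cite{Xia16,Xia17} for doubly stochastic matrices, and in \cite{Ye} for the original model. Stubborn individuals are treated in \cite{Tian22,Tian25}. In all of these models, every individual acts on the most recent value of her actual or perceived power. We know of no convergence result for the distributed models in which this requirement is dropped.

We drop it here, and determine when timing ceases to matter. Give the distributed recursion a step size $h\in(0,1]$, which does not change its equilibria, and let self-confidence follow perceived power with arbitrary lags that eventually forget the past. For fixed strongly connected networks with $n\ge3$ and non-autocratic initial conditions, we prove the following.
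\begin{itemize}
\item If $h\le\frac12$, self-confidence converges to the DeGroot-Friedkin limit under every pattern of lags (Theorem \ref{thm_main}). The bound on $h$ depends neither on the network nor on the length of the lags.
\item The continuous-time model of \cite{Chen} has the same property, with no restriction on the relative weights (Theorem \ref{thm_cont}).
\item For every $h>\frac12$, convergence fails on some directed ring with bounded delays (Theorem \ref{thm_osc}). In particular, it fails for the update of \cite{Xu}.
\end{itemize}

Our lags include those of totally asynchronous iterations \cite{BT}. However, the usual nested boxes in the state space are not available. Even for doubly stochastic matrices, outdated self-confidence can raise the largest perceived power, so the maximum principle of \cite{Xu} is lost. We instead bound the power of all coalitions at once, by an explicit set function of product form. The resulting invariant set is a base polytope in the sense of Edmonds \cite{Edmonds}. To prove its invariance, we use the balance of flows across cuts (cf.\ \cite{HT}), and we write one step of a lazy Markov chain as an average over sets. The latter idea comes from Lov\'asz and Simonovits \cite{LS} and from the evolving sets of Morris and Peres \cite{MP}. The new ingredient is the choice of the set function, for which the range of perceived power exactly matches the range of self-confidence that produces it.

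Section \ref{sec_df} recalls the DeGroot-Friedkin model, and Section \ref{sec_model} defines the model with lags. Section \ref{sec_stab} proves the convergence theorems, Section \ref{sec_osc} constructs the oscillations, and Section \ref{sec_conc} concludes.

\textbf{Notation.} Vectors are columns, a prime denotes transposition, and inequalities and limits of vectors are entrywise. We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, $e_i$ for the $i$th unit vector, and $\Delta=\{x\ge0:\mathbf 1'x=1\}$. The vertices $e_i$ of $\Delta$ are called autocratic. For $S\subseteq[n]$ and $q\in\mathbb R^n$, let $q_S=\sum_{i\in S}q_i$. We abbreviate $S\setminus\{j\}$ and $S\cup\{k\}$ to $S-j$ and $S+k$, and $\triangle$ denotes symmetric difference.

\section{The DeGroot-Friedkin Model}\label{sec_df}
\subsection{Social power on one issue}
Throughout, there are $n\ge3$ individuals, and the relative interaction matrix $C=[c_{ij}]$ is row stochastic and irreducible, with zero diagonal. The neighbor graph $\mathbb G$ has an edge $(i,j)$ when $c_{ij}>0$, and is therefore strongly connected. It is a star with center $i$ if every edge starts or ends at $i$. Let $\gamma\in\Delta$ be the positive vector with $C'\gamma=\gamma$. We write $\gamma_{\min}$ for its smallest entry and $c_{\min}$ for the smallest positive entry of $C$.

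Given self-confidence levels $x\in[0,1]^n$, opinions are repeatedly averaged by the influence matrix
\begin{equation*}
W(x)=\mathrm{diag}(x)+(I-\mathrm{diag}(x))C .
\end{equation*}
For $x\in\Delta\setminus\{e_1,\dots,e_n\}$, the opinions reach a consensus. The weight of individual $i$ in this consensus is her social power $\zeta_i(x)$, where $\zeta(x)$ is the unique vector in $\Delta$ with $W(x)'\zeta(x)=\zeta(x)$.

\subsection{Reflected appraisal across issues}
The DeGroot-Friedkin model takes the power exerted on issue $s$ as the self-confidence for the next issue:
\begin{equation}\label{df}
x(s+1)=\zeta(x(s)).
\end{equation}

\begin{theorem}\label{thm_df}
\cite[Theorem 4.1 and Lemma 3.2]{Jia15} \emph{If $\mathbb G$ is not a star, then $\zeta$ has exactly one fixed point $x^*$ in $\Delta\setminus\{e_1,\dots,e_n\}$. This point is positive, and it attracts every trajectory of (\ref{df}) that starts in that set. If $\mathbb G$ is a star with center $i$, then every such trajectory converges to $x^*=e_i$.}
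\end{theorem}

In both cases, we call $x^*$ the DeGroot-Friedkin limit.

\section{Modified DeGroot-Friedkin Model with Lags}\label{sec_model}
Let $p_i(t)$ be the power that individual $i$ perceives herself to have at time $t$, and let $x_i(t)\in[0,1]$ be her self-confidence. For a step size $h\in(0,1]$, perceived power evolves by
\begin{equation}\label{model}
p(t+1)=(1-h)p(t)+hW(x(t))'p(t),
\end{equation}
or, entry by entry,
\begin{equation*}
\begin{split}
p_i(t+1)={}&p_i(t)-h(1-x_i(t))p_i(t)\\
&+h\sum_{j}c_{ji}(1-x_j(t))p_j(t).
\end{split}
\end{equation*}
The matrix $(1-h)I+hW(x)$ describes a discussion in which everybody moves a fraction $h$ of the way toward her DeGroot average. It is stochastic, so (\ref{model}) preserves $\Delta$, and it yields the same social power $\zeta(x)$ as $W(x)$. The model analyzed in \cite{Xu,Jia20} is the case $h=1$, $x(t)=p(t)$.

We do not prescribe a rule for $x(t)$. Instead, we call a trajectory of (\ref{model}) \emph{admissible} if $p(0)\in\Delta\setminus\{e_1,\dots,e_n\}$ and the following two conditions hold for every $i\in[n]$.

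\textbf{(A1)} There is a number $\bar x<1$ such that, for all $t$,
\begin{equation*}
x_i(t)\le\max\Big\{\bar x,\ \max_{0\le s\le t}p_i(s)\Big\}.
\end{equation*}

\textbf{(A2)} As $t\to\infty$,
\begin{equation*}
\begin{split}
\liminf x_i(t)&\ge\liminf p_i(t),\\
\limsup x_i(t)&\le\limsup p_i(t).
\end{split}
\end{equation*}

Condition (A1) says that nobody approaches complete self-confidence without having perceived a corresponding power. Condition (A2) says that, in the long run, self-confidence stays within the range of perceived power. We say that the lags are \emph{bounded by} $D$ if, for all $i$ and all large $t$, $x_i(t)$ lies between the minimum and the maximum of $p_i$ over $[t-D,t]$.

\textbf{Remark:} Both conditions hold for delays $x_i(t)=p_i(t-\tau_i(t))$ with $\tau_i(t)\ge0$ and $t-\tau_i(t)\to\infty$, after any finite initial phase with values in $[0,1)$. This includes revising self-confidence every $T$ steps, as proposed in \cite{Xu}, and revising it at individual times. The conditions also hold for the mean, median, maximum, or minimum over a sliding window, for exponential smoothing, and for the average of the entire past. Different individuals may use different rules, and the delays may be chosen by an adversary. The entries of $x(t)$ need not sum to one.
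\hfill$\qed$

Once the sequence $x(t)$ is given, (\ref{model}) is a linear equation, and we may compare $p$ with its other solutions. We record two basic properties.

\begin{lemma}\label{lem_forget}
\emph{Suppose that $h\le\frac12$ and $x(t)\le(1-\delta)\mathbf 1$ for $t\ge t_0$, where $\delta>0$. There is $\eta\in(0,1)$, depending only on $C$, $h$, and $\delta$, such that any two solutions $p,q$ of (\ref{model}) in $\Delta$ satisfy}
\begin{equation*}
\|p(t)-q(t)\|_1\le(1-\eta)^{\lfloor (t-t_0)/n\rfloor}\|p(t_0)-q(t_0)\|_1
\end{equation*}
\emph{for $t\ge t_0$. Moreover, $p(t)\ge\eta\mathbf 1$ for $t\ge t_0+n$.}
\end{lemma}
\begin{proof}
The stochastic matrix $(1-h)I+hW(x(t))$ has diagonal entries at least $\frac12$, and entries at least $h\delta c_{\min}$ on the edges of $\mathbb G$. By strong connectivity, every entry of a product of $n$ such matrices is at least $\eta=(h\delta c_{\min})^n$. Both claims follow.
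\end{proof}

\begin{lemma}\label{lem_auto}
\emph{Suppose that $h\le\frac12$ and that $\mathbb G$ is not a star with center $i$. Then every admissible trajectory satisfies $\sup_t p_i(t)<1$ and $\sup_t x_i(t)<1$.}
\end{lemma}
\begin{proof}
There is $j$ with $b=c_{ij}(1-c_{ji})>0$. Otherwise, every neighbor of $i$ would have $i$ as her only neighbor, and $\mathbb G$ would be a star with center $i$.

Let $y=1-p_i$. Since $\sum_k c_{ki}(1-x_k)p_k\le y-(1-c_{ji})p_j$,
\begin{equation}\label{yineq}
\begin{split}
y(t+1)\ge{}&(1-h)y(t)+h(1-x_i(t))(1-y(t))\\
&+h(1-c_{ji})p_j(t).
\end{split}
\end{equation}
In particular, $y(t+1)\ge y(t)/2$. Hence
\begin{equation*}
\delta=\min\{1-\bar x,\ y(0),\ y(1),\ hb/2\}>0.
\end{equation*}
Suppose that $t\ge1$ and $y(s)\ge\delta$ for all $s\le t$. By (A1), $1-x_i(s)\ge\delta$ for $s\le t$, so
\begin{equation*}
p_j(t)\ge hc_{ij}\delta(1-y(t-1))\ge hc_{ij}\delta(1-2y(t)).
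\end{equation*}
Substituting into (\ref{yineq}) and using $2hb\le1$, we obtain
\begin{equation*}
\begin{split}
y(t+1)&\ge(1-h-2h\delta)y(t)+h\delta+h^2b\delta\\
&\ge\delta+h\delta(hb-2\delta)\ge\delta .
\end{split}
\end{equation*}
By induction, $p_i(t)\le1-\delta$ for all $t$, and (A1) gives the same bound for $x_i(t)$.
\end{proof}

\section{Convergence for the Case of $h\le\frac12$}\label{sec_stab}
The main result of the paper is the following.

\begin{theorem}\label{thm_main}
\emph{\textbf{(Convergence under all lags)} Suppose that $n\ge3$, that $C$ is stochastic and irreducible with zero diagonal, and that $0<h\le\frac12$. Then the following statements hold for every admissible trajectory of (\ref{model}).\\
(1). Both $p(t)$ and $x(t)$ converge to the DeGroot-Friedkin limit $x^*$.\\
(2). If $\mathbb G$ is not a star and the lags are bounded by $D$, then their distances to $x^*$ are $O(e^{-at/(D+1)})$, where $a>0$ depends only on $C$ and $h$. The implied constant may depend on the trajectory.}
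\end{theorem}

To prove Theorem \ref{thm_main}, we regard $x(t)$ as an arbitrary input confined to a box, and ask how far it can make perceived power oscillate. We assume $h\le\frac12$ in the next two lemmas.

Fix $\delta\in(0,\frac12)$. For $u\in[\delta,1-\delta]^n$ and $0<\theta\le1/\gamma_{\min}$, define
\begin{equation*}
l=u-\theta\gamma,\qquad
\mathcal X=\{x:\ l\le x\le u,\ x\ge\delta\mathbf 1\}.
\end{equation*}
The entries of $l$ may be negative. For $i\in[n]$ and $S\subseteq[n]$, let
\begin{equation*}
\beta_i=\frac{1-u_i}{1-l_i},\quad B(S)=\prod_{i\in S}\beta_i,\quad K=\frac1{1-B([n])}.
\end{equation*}
Then $0<\beta_i<1$, and
\begin{equation}\label{beta}
\frac1{\beta_i}-1=\frac{\theta\gamma_i}{1-u_i},\qquad
1-\beta_i=\frac{\theta\gamma_i}{1-l_i}.
\end{equation}
Our bound on the power of a coalition $S$ is
\begin{equation*}
\rho(S)=K\,(1-B(S)),
\end{equation*}
so that $\rho(\emptyset)=0$ and $\rho([n])=1$. Define the polytope
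\begin{equation*}
\mathcal P=\{q\in\Delta:\ q_S\le\rho(S)\ \text{for all }S\subseteq[n]\}.
\end{equation*}
It is nonempty. Indeed, the vector with entries $q_i=K(1-\beta_i)\prod_{j<i}\beta_j$ lies in $\Delta$, and
\begin{equation*}
q_S\le K\sum_{i\in S}(1-\beta_i)\prod_{j\in S,\,j<i}\beta_j=\rho(S).
\end{equation*}

We will need estimates that are uniform in $u$ and $\theta$. By (\ref{beta}), $1-B([n])\le\sum_i(1-\beta_i)\le\theta/\delta$ and $1/B(S)\le e^{\theta/\delta}$. With $\Lambda=1+1/\gamma_{\min}$, we therefore have
\begin{equation}\label{unif}
K\theta\ge\delta,\qquad B(S)\ge e^{-\Lambda/\delta},\qquad 1-l_i\le\Lambda .
\end{equation}

For a nonempty proper subset $S$ of $[n]$, let $f_m$ be the weight that individual $m$ places across the cut:
\begin{equation*}
f_m=\sum_{r\notin S}c_{mr}\ \ (m\in S),\qquad
f_m=\sum_{r\in S}c_{mr}\ \ (m\notin S).
\end{equation*}
Call $j\in S$ an \emph{exit} of $S$ if $f_j>0$, and $k\notin S$ an \emph{entrance} of $S$ if $f_k>0$. Both exist by strong connectivity. Summing $C'\gamma=\gamma$ over $S$ gives
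\begin{equation}\label{balance}
\sum_{m\in S}\gamma_mf_m=\sum_{m\notin S}\gamma_mf_m .
\end{equation}

\begin{lemma}\label{lem_inv}
\emph{\textbf{(Invariance)} There is $\varepsilon>0$, depending only on $C$, $h$, and $\delta$, with the following property. Let $q\in\mathcal P$, $x\in\mathcal X$, and $q^+=(1-h)q+hW(x)'q$. Write $d(S)=\rho(S)-q_S$ and $d^+(S)=\rho(S)-q^+_S$. For every nonempty proper $S$, every exit $j$, and every entrance $k$,}
\begin{equation}\label{slack}
\begin{split}
d^+(S)\ge\varepsilon\big[&d(S)+d(S-j)+d(S+k)\\
&+(u_j-x_j)+(x_k-l_k)\big].
\end{split}
\end{equation}
\emph{In particular, $q^+\in\mathcal P$.}
\end{lemma}
\begin{proof}
Let $\alpha_m=h(1-x_m)f_m$, so that
\begin{equation}\label{flow}
q^+_S=q_S-\sum_{m\in S}\alpha_mq_m+\sum_{m\notin S}\alpha_mq_m .
\end{equation}
We first construct a random set $F$ that always lies on one side of the cut and contains each $m$ with probability $\alpha_m$.

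Let $\varepsilon_0=h\delta c_{\min}/3$. Put $\tilde\alpha_m=\alpha_m-\varepsilon_0$ for $m\in\{j,k\}$, and $\tilde\alpha_m=\alpha_m$ otherwise. Since $h\le\frac12$ and $\delta\le x_m\le1-\delta$,
\begin{equation}\label{half}
0\le2\tilde\alpha_m\le1-\delta\le1-3\varepsilon_0 .
\end{equation}
Let $F$ be $\emptyset$, $\{j\}$, or $\{k\}$, with probability $\varepsilon_0$ each. With the remaining probability $1-3\varepsilon_0$, choose $S$ or its complement by a fair coin, and include each member $m$ of the chosen side in $F$ independently with probability $2\tilde\alpha_m/(1-3\varepsilon_0)$. This is possible by (\ref{half}), and $\Pr(m\in F)=\alpha_m$ for all $m$.

Let $R=S\triangle F$. By (\ref{flow}), $q^+_S=\mathbb E\,q_R$, and hence
\begin{equation}\label{split}
d^+(S)=\mathbb E\,d(R)+K\big(\mathbb E\,B(R)-B(S)\big).
\end{equation}
Since $d\ge0$, the first term is at least
\begin{equation*}
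\varepsilon_0\big[d(S)+d(S-j)+d(S+k)\big].
\end{equation*}

We turn to the second term. If $F\subseteq S$, then $B(R)/B(S)=\prod_{m\in F}\beta_m^{-1}$. If $F\cap S=\emptyset$, then $B(R)/B(S)=\prod_{m\in F}\beta_m$. Recall that $\prod(1+z_m)\ge1+\sum z_m$ when the numbers $z_m>-1$ all have the same sign. In both cases, (\ref{beta}) thus gives
\begin{equation*}
\frac{B(R)}{B(S)}\ge1+\sum_{m\in F\cap S}\frac{\theta\gamma_m}{1-u_m}-\sum_{m\in F\setminus S}\frac{\theta\gamma_m}{1-l_m}.
\end{equation*}
Taking expectations, the second term of (\ref{split}) is at least $h\,g(S,x)$, where
\begin{equation}\label{gdef}
\begin{split}
\frac{g(S,x)}{K\theta B(S)}
&=\sum_{m\in S}\gamma_mf_m\frac{1-x_m}{1-u_m}-\sum_{m\notin S}\gamma_mf_m\frac{1-x_m}{1-l_m}\\
&=\sum_{m\in S}\gamma_mf_m\frac{u_m-x_m}{1-u_m}+\sum_{m\notin S}\gamma_mf_m\frac{x_m-l_m}{1-l_m}.
\end{split}
\end{equation}
The second equality follows from (\ref{balance}). Every term in the last line is nonnegative. Keeping those with $m=j$ and $m=k$ and using (\ref{unif}), we get
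\begin{equation}\label{gbound}
g(S,x)\ge\varepsilon_1\big[(u_j-x_j)+(x_k-l_k)\big],
\end{equation}
where $\varepsilon_1=\delta e^{-\Lambda/\delta}\gamma_{\min}c_{\min}/\Lambda$. This proves (\ref{slack}) with $\varepsilon=\min\{\varepsilon_0,h\varepsilon_1\}$.
\end{proof}

The bounds on coalitions now yield a strict bound on the oscillation of each individual.

\begin{lemma}\label{lem_osc}
\emph{\textbf{(Oscillation bound)} There is $\kappa\in(0,1)$, depending only on $C$, $h$, and $\delta$, with the following property. Suppose that $x(t)\in\mathcal X$ for $t\ge t_0$, and let $q$ solve (\ref{model}) with $q(t_0)\in\mathcal P$. Then, for all $i\in[n]$ and all $s,t\ge t_0+2$,}
\begin{equation}\label{osc}
q_i(t)-q_i(s)\le\theta\gamma_i\left(\frac{1-q_i(t)}{1-u_i}-\kappa\right).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem_inv}, $d_t(S)=\rho(S)-q_S(t)\ge0$ for $t\ge t_0$. Choose $k$ with $c_{ki}>0$, and let $A=\{i,k\}$. Since $n\ge3$, $A$ is a proper subset. The set $\{i\}$ has exit $i$ and entrance $k$, so (\ref{slack}) gives
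\begin{align}
d_{t+2}(\{i\})&\ge\varepsilon\big[d_{t+1}(\{i\})+d_{t+1}(A)\big],\label{two}\\
d_{t+1}(\{i\})&\ge\varepsilon\big[d_t(\{i\})+x_k(t)-l_k\big].\label{one}
\end{align}

\emph{Case 1: $k$ is an exit of $A$.} Then $d_{t+1}(A)\ge\varepsilon(u_k-x_k(t))$. Together with (\ref{one}), this shows that the bracket in (\ref{two}) is at least $\varepsilon\theta\gamma_k$.

\emph{Case 2: $i$ is an exit of $A$.} Then $d_{t+1}(A)\ge\varepsilon d_t(\{k\})$, so the bracket in (\ref{two}) is at least $\varepsilon$ times
\begin{equation*}
\begin{split}
d_t(\{i\})+d_t(\{k\})&\ge\rho(\{i\})+\rho(\{k\})-\rho(A)\\
&=K(1-\beta_i)(1-\beta_k)\\
&\ge\theta\delta\gamma_{\min}^2/\Lambda^2 .
\end{split}
\end{equation*}
Here we used $q_A(t)\le\rho(A)$, (\ref{beta}), and (\ref{unif}).

In both cases, $d_{t+2}(\{i\})\ge\kappa\theta$ with $\kappa=\varepsilon^2\delta\gamma_{\min}^2/\Lambda^2$. Using (\ref{beta}) and $KB([n])=K-1$, we conclude that for $s,t\ge t_0+2$,
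\begin{equation*}
\begin{split}
q_i(t)&\le\rho(\{i\})-\kappa\theta=\frac{K\theta\gamma_i}{1-l_i}-\kappa\theta,\\
q_i(s)&\ge1-\rho([n]-i)=\frac{(K-1)\theta\gamma_i}{1-u_i}.
\end{split}
\end{equation*}
When we clear denominators and subtract, $K$ cancels:
\begin{equation*}
(1-l_i)q_i(t)-(1-u_i)q_i(s)\le\theta\gamma_i-\kappa\theta(1-l_i).
\end{equation*}
Since $1-l_i=1-u_i+\theta\gamma_i$, this reads
\begin{equation*}
(1-u_i)(q_i(t)-q_i(s))\le\theta\gamma_i(1-q_i(t))-\kappa\theta(1-l_i).
\end{equation*}
Dividing by $1-u_i$ and using $1-l_i\ge\gamma_i(1-u_i)$ gives (\ref{osc}).
\end{proof}

With Lemma \ref{lem_osc} in hand, we can close the feedback loop.

\begin{proof}
\emph{(Theorem \ref{thm_main})}

\emph{Statement (1) when $\mathbb G$ is not a star.} Let $\underline p=\liminf p(t)$ and $\overline p=\limsup p(t)$. By Lemmas \ref{lem_auto} and \ref{lem_forget}, both vectors lie in $[2\delta,1-2\delta]^n$ for some $\delta>0$. Define
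\begin{equation*}
\theta_0=\max_i\,(\overline p_i-\underline p_i)/\gamma_i .
\end{equation*}
For $0<\nu\le\delta$, take $u=\overline p+\nu\gamma$ and $\theta=\theta_0+2\nu$. Then $u\in[\delta,1-\delta]^n$, $0<\theta\le1/\gamma_{\min}$, and $l\le\underline p-\nu\gamma$. By (A2), there is $t_0$ such that $x(t)\in\mathcal X$ for $t\ge t_0$.

Let $q$ solve (\ref{model}), with the same sequence $x(t)$, from any $q(t_0)\in\mathcal P$. By Lemma \ref{lem_forget}, $p(t)-q(t)\to0$. Apply (\ref{osc}) along times $t$ with $p_i(t)\to\overline p_i$ and times $s$ with $p_i(s)\to\underline p_i$. This gives
\begin{equation*}
\frac{\overline p_i-\underline p_i}{\gamma_i}\le(\theta_0+2\nu)\left(\frac{1-\overline p_i}{1-\overline p_i-\nu\gamma_i}-\kappa\right).
\end{equation*}
The constant $\kappa$ does not depend on $\nu$. Letting $\nu\to0$ and maximizing over $i$, we obtain $\theta_0\le(1-\kappa)\theta_0$, so $\theta_0=0$.

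Thus $p(t)$ converges to the positive vector $\overline p\in\Delta$, and by (A2) so does $x(t)$. Passing to the limit in (\ref{model}) gives $W(\overline p)'\overline p=\overline p$. Hence $\zeta(\overline p)=\overline p$, and $\overline p=x^*$ by Theorem \ref{thm_df}.

\emph{Statement (1) when $\mathbb G$ is a star.} Let the center be $1$, and put
\begin{equation*}
y=1-p_1,\quad Y=\limsup y(t),\quad U=\max_{j\ge2}\limsup p_j(t).
\end{equation*}
Then $U\le Y$, and $U<1$ by Lemma \ref{lem_auto}. By (A2), $1-x_1(t)\le Y+o(1)$, and $1-x_j(t)\ge1-U-o(1)$ for $j\ge2$. We use the following elementary fact: if $1\le r\le2$ and
\begin{equation}\label{scalar}
z(t+1)-z(t)\le h\big[Y-rz(t)+o(1)\big],
\end{equation}
then $\limsup z(t)\le Y/r$, because $0\le1-hr<1$.

Suppose that $Y>0$. The increment of $y$ is $h$ times
\begin{equation*}
(1-x_1)(1-y)-\sum_{j\ge2}(1-x_j)p_j .
\end{equation*}
So $y$ satisfies (\ref{scalar}) with $r=1+Y-U$, which forces $U=Y$.

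Now take distinct $j,k\ge2$, and let $\lambda=c_{1j}/c_{1k}$ and $v=p_j-\lambda p_k$. The increment of $v$ is $h$ times
\begin{equation*}
-(1-x_j)p_j+\lambda(1-x_k)p_k .
\end{equation*}
Since $p_j\ge v$ and $\lambda p_k=p_j-v\le Y-v+o(1)$, the sequence $v$ satisfies (\ref{scalar}) with $r=2-U>1$. Hence $\limsup v(t)<Y$. From $(1+\lambda)p_j\le v+\lambda y$, we get $\limsup p_j(t)<Y$. As $j\ge2$ was arbitrary, $U<Y$, a contradiction. Therefore $Y=0$, and $p(t)$ and $x(t)$ converge to $e_1$.

\emph{Statement (2).} Choose $\delta$, depending only on $C$, with $x^*\in(\delta,1-\delta)^n$. Define
\begin{equation*}
\theta(t)=\max_i\ \sup_{s,s'\ge t}\frac{p_i(s)-p_i(s')}{\gamma_i}.
\end{equation*}
By statement (1), $\theta(t)$ decreases to zero, and $\|p(s)-x^*\|_1\le\theta(t)$ for $s\ge t$. We may assume that $\theta(t)>0$ for all $t$.

Fix a large $t$, and take $\theta=\theta(t)$ and $u_i=\sup_{s\ge t}p_i(s)$. Then $\mathcal X$ contains $x^*$ and all $x(s)$ with $s\ge t+D$. Moreover, $x^*\in\mathcal P$. Indeed, under the constant input $x^*$, a solution that starts in the closed set $\mathcal P$ stays there, and it converges to the constant solution $x^*$ by Lemma \ref{lem_forget}.

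Let $q$ solve (\ref{model}) with the actual input and with $q(t+D)=x^*$. By Lemma \ref{lem_forget}, there is $N\ge2$, depending only on $C$ and $h$, such that
\begin{equation*}
\|p(s)-q(s)\|_1\le\kappa\gamma_{\min}\theta/8\qquad\text{for } s\ge t+D+N .
\end{equation*}
For these $s$, we have $u_i-q_i(s)\le2\theta$. If $t$ is large enough, it follows that $(1-q_i(s))/(1-u_i)\le1+\kappa/4$. Then (\ref{osc}) gives
\begin{equation*}
\theta(t+D+N)\le\Big(1-\frac{3\kappa}4\Big)\theta+\frac\kappa4\,\theta=\Big(1-\frac\kappa2\Big)\theta(t).
\end{equation*}
Since $D+N\le N(D+1)$, the claim for $p(t)$ follows with $a=\kappa/(2N)$. The claim for $x(t)$ follows from $\|x(t)-x^*\|_1\le\theta(t-D)$, valid for large $t$.
\end{proof}

We next consider the continuous-time equation
\begin{equation}\label{cont}
\dot p(t)=\big(W(x(t))'-I\big)p(t),
\end{equation}
where $x(t)\in[0,1]^n$ is measurable and $p$ is absolutely continuous. For $x(t)=p(t)$, this is the self-appraisal model of \cite{Chen}. Admissibility and bounded lags are defined as before, with real $t$.

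\begin{theorem}\label{thm_cont}
\emph{\textbf{(Continuous time)} Suppose that $n\ge3$ and that $C$ is stochastic and irreducible with zero diagonal. Then both statements of Theorem \ref{thm_main} hold for every admissible trajectory of (\ref{cont}), with $a$ depending only on $C$.}
\end{theorem}
\begin{proof}
We establish the counterparts of the four lemmas. All differential relations hold almost everywhere.

\emph{Lemma \ref{lem_forget}.} If $x\le(1-\delta)\mathbf 1$, then $W(x)\ge\delta C$. The transition matrix of (\ref{cont}) over one unit of time is therefore entrywise at least $e^{-1}\exp(\delta C')$, which is positive. Both conclusions follow.

\emph{Lemma \ref{lem_auto}.} With $j$, $b$, and $y$ as in that lemma,
\begin{equation*}
\begin{split}
\dot y&\ge-y+(1-x_i)(1-y)+(1-c_{ji})p_j,\\
\dot p_j&\ge-p_j+c_{ij}(1-x_i)(1-y).
\end{split}
\end{equation*}
Take $0<\delta<\min\{1-\bar x,\,y(0)/e,\,b/6\}$, and suppose that $y$ first reaches $\delta$ at time $t_1$. Since $\dot y\ge-y$, we have $t_1>1$ and $y\le e\delta\le\frac12$ on $[t_1-1,t_1]$. By (A1), $1-x_i\ge\delta$ on $[0,t_1]$. The second inequality then gives $p_j(t_1)\ge c_{ij}\delta/4$. On $[0,t_1]$, $\dot y$ is bounded below by the continuous function $-y+\delta(1-y)+(1-c_{ji})p_j$, whose value at $t_1$ is at least $b\delta/4-\delta^2>0$. So $y$ increases just before $t_1$, a contradiction.

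\emph{Lemma \ref{lem_inv}.} For a solution $q$ and a nonempty proper $S$, we have $\dot q_S=\sum_m(1-x_m)f_m\,(q_{S\triangle\{m\}}-q_S)$. By (\ref{beta}) and the first line of (\ref{gdef}), the slack $d(S)=\rho(S)-q_S$ satisfies
\begin{equation*}
\begin{split}
\dot d(S)={}&\sum_m(1-x_m)f_m\big[d(S\triangle\{m\})-d(S)\big]\\
&+g(S,x),
\end{split}
\end{equation*}
with $d(\emptyset)=d([n])=0$. For $x\in\mathcal X$, this linear system has nonnegative off-diagonal coefficients and a nonnegative forcing term. It thus preserves $d\ge0$, so $\mathcal P$ is invariant. By (\ref{gbound}), inequality (\ref{slack}) holds with $\varepsilon=\min\{\delta c_{\min},\varepsilon_1\}$ and with its left side replaced by $\dot d(S)+(n+1)d(S)$.

\emph{Lemma \ref{lem_osc}.} Let $z=d(\{i\})+d(A)$. The same two cases give
\begin{equation*}
\begin{split}
\dot z+(n+1)z&\ge\varepsilon\theta\delta\gamma_{\min}^2/\Lambda^2,\\
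\dot d(\{i\})+(n+1)d(\{i\})&\ge\varepsilon z .
\end{split}
\end{equation*}
Integrating each inequality over one unit of time yields $d(\{i\})\ge\kappa\theta$ for $t\ge t_0+2$, where $\kappa\in(0,1)$ depends only on $C$ and $\delta$. Inequality (\ref{osc}) follows as before.

The proof of Theorem \ref{thm_main} now applies, with increments divided by $h$ replaced by derivatives. To identify the limit, note that $\dot p$ tends to $(W(\overline p)'-I)\overline p$, which must vanish because $p$ is bounded.
\end{proof}

\section{Oscillations for the Case of $h>\frac12$}\label{sec_osc}
The bound $h\le\frac12$ entered the invariance proof through the fair coin in Lemma \ref{lem_inv}. We now show that it cannot be improved. Consider the directed ring $c_{i,i+1}=1$, with indices in $\mathbb Z_n$. Here $x^*=\frac1n\mathbf 1$, and (\ref{model}) becomes
\begin{equation}\label{ring}
\begin{split}
p_i(t+1)={}&p_i(t)-h(1-x_i(t))p_i(t)\\
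&+h(1-x_{i-1}(t))p_{i-1}(t).
\end{split}
\end{equation}

\begin{theorem}\label{thm_osc}
\emph{\textbf{(Sharpness)} For every $h\in(\frac12,1]$, there are $n\ge3$ and periodic integer delays $\tau_i(t)\ge0$ such that (\ref{ring}), with $x_i(t)=p_i(t-\tau_i(t))$, has a nonconstant periodic solution $p(t)$, $t\in\mathbb Z$, in the interior of $\Delta$. For $h=1$, one can take $n=4$ and $\tau_i(t)\equiv1$.}
\end{theorem}

Such a solution is admissible and has bounded lags. Hence statement (1) of Theorem \ref{thm_main} holds on all networks if and only if $h\le\frac12$.

To prove Theorem \ref{thm_osc}, we first estimate the response of a long ring to small changes in self-confidence. Let $0<h<1$ and $r=h(1-1/n)$. Let $\mu_k$ be the distribution on $\mathbb Z_n$ of a binomial random variable with parameters $(k,r)$, reduced modulo $n$. Write $\nabla\mu(i)=\mu(i)-\mu(i-1)$ and
\begin{equation*}
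G_n=\frac hn\sum_{k\ge0}\|\nabla\mu_k\|_1 .
\end{equation*}
The sum is finite, since $\mu_k$ tends to the uniform distribution exponentially fast.

\begin{lemma}\label{lem_gain}
\emph{For $0<h<1$,}
\begin{equation*}
\liminf_{n\to\infty}G_n\ge\frac1{2(1-h)} .
\end{equation*}
\end{lemma}
\begin{proof}
We have
\begin{equation*}
G_n=h\int_0^\infty n\,\|\nabla\mu_{\lfloor n^2s\rfloor}\|_1\,ds .
\end{equation*}
Fix $s>0$, and let $k=\lfloor n^2s\rfloor$. The integrand is the total variation of the density on the circle $\mathbb R/\mathbb Z$ that equals $n\mu_k(i)$ on $[i/n,(i+1)/n)$. Rotate this density by $-kr/n$. By the central limit theorem, the resulting distributions converge weakly, as $n\to\infty$, to the wrapped Gaussian with density
\begin{equation*}
\varphi_s(z)=\sum_{m\in\mathbb Z}e^{-2\pi^2m^2h(1-h)s}\cos(2\pi mz).
\end{equation*}
The total variation of a density $\varphi$ is the supremum of $\int\varphi\,d\psi$ over smooth periodic $\psi$ with $|\psi|\le1$. It is therefore invariant under rotations and lower semicontinuous under weak convergence. So the lower limit of the integrand is at least
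\begin{equation*}
2\big(\varphi_s(0)-\varphi_s(\tfrac12)\big)=8\sum_{m=1,3,5,\dots}e^{-2\pi^2m^2h(1-h)s}.
\end{equation*}
Since $\sum_{m=1,3,5,\dots}m^{-2}=\pi^2/8$, the integral of this expression over $s>0$ is $1/(2h(1-h))$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}
\emph{(Theorem \ref{thm_osc})}
First let $h=1$ and $n=4$. Take distinct $a,b>0$ with $a+b=\frac12$. Let $p(t)=(a,b,a,b)'$ for even $t$, $p(t)=(b,a,b,a)'$ for odd $t$, and $x(t)=p(t-1)$. Then (\ref{ring}) holds, because $ba+(1-a)b=b$ and $ab+(1-b)a=a$.

Now let $\frac12<h<1$. By Lemma \ref{lem_gain}, we can fix $n\ge3$ and then $N\ge1$ such that
\begin{equation*}
G=\frac hn\Big(\sum_{k<N}\|\nabla\mu_k\|_1-\sum_{k\ge N}\|\nabla\mu_k\|_1\Big)>1 .
\end{equation*}
We will drive the ring with an input that takes two values, and then choose these values to be the extremes of the response.

\emph{Step 1: the input.} Let $L=2N+n$. Define $\sigma_i(t)\in\{0,1\}$ as follows. For $0\le k<N$, let $\sigma_i(N-1-k)=1$ exactly when $\nabla\mu_k(-i)>0$, and let
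\begin{equation*}
\sigma_i(2N-1-k)=1-\sigma_i(N-1-k).
\end{equation*}
Let $\sigma_i(t)=0$ for $2N\le t<L$. Extend $\sigma$ to all $t\in\mathbb Z$ by $\sigma_{i+1}(t+L)=\sigma_i(t)$, so that it has period $nL$. For $(a,b)$ in the rectangle $\mathcal R=[0,\frac1n]\times[\frac1n,1]$, put $w=b-a$ and
\begin{equation*}
x_i(t)=a+w\,\sigma_i(t).
\end{equation*}

\emph{Step 2: the response.} Each step of (\ref{ring}) is given by a nonnegative matrix with positive diagonal, and the product of the $n$ steps with $2N\le t<L$ is positive. The transition matrix over a period is therefore positive. By the Perron-Frobenius theorem, (\ref{ring}) has a unique solution in $\Delta$ with period $nL$. This solution is positive and depends continuously on $(a,b)$.

Uniqueness implies $p_{i+1}(t+L)=p_i(t)$. Thus all entries of $p$ have the same minimum $\hat a$ and the same maximum $\hat b$ over time, and $\hat a\le\frac1n\le\hat b$. The map $\Psi(a,b)=(\hat a,\hat b)$ is a continuous map of $\mathcal R$ into itself. Let $\hat w=\hat b-\hat a$.

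If $w>0$, then $\hat w>0$. Otherwise $p\equiv\frac1n\mathbf 1$, and (\ref{ring}) would force $x_i(t)=x_{i-1}(t)$ for all $i$ and $t$. But $\sigma_i(N-1)=1$ holds only for $i=0$.

\emph{Step 3: small oscillations grow.} Let $v_i=p_i-\frac1n$ and $\xi_i=(x_i-\frac1n)p_i$. Equation (\ref{ring}) reads
\begin{equation*}
v(t+1)=\mu_1*v(t)+h\nabla\xi(t),
\end{equation*}
where $*$ is convolution on $\mathbb Z_n$. Since $v$ is bounded and its entries sum to zero, iterating backward gives
\begin{equation*}
v(t)=h\sum_{k\ge0}\nabla\mu_k*\xi(t-1-k).
\end{equation*}
As $|x_i-\frac1n|\le w$, we get $v=O(w)$, and hence $\xi_i=\frac1n(x_i-\frac1n)+O(w^2)$, uniformly in $t$ and $(a,b)$. Therefore
\begin{equation*}
v_0(N)-v_0(2N)=\frac{hw}n\sum_{k\ge0}\sum_{i}\nabla\mu_k(-i)\,\chi_{ik}+O(w^2),
\end{equation*}
where $\chi_{ik}=\sigma_i(N-1-k)-\sigma_i(2N-1-k)$. The inner sum equals $\|\nabla\mu_k\|_1$ for $k<N$, and it is at least $-\|\nabla\mu_k\|_1$ for $k\ge N$. So $\hat w\ge Gw-O(w^2)$. Since $G>1$, there is $w_1\in(0,1)$ such that $\hat w\ge w$ whenever $w\le w_1$.

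\emph{Step 4: closing the loop.} By Step 2 and compactness, $\hat w$ has a positive lower bound $w_2$ on the part of $\mathcal R$ where $w\ge w_1$. Hence $\Psi$ maps the nonempty compact convex set
\begin{equation*}
\{(a,b)\in\mathcal R:\ b-a\ge\min\{w_1,w_2\}\}
\end{equation*}
into itself. By Brouwer's theorem, it has a fixed point there. For this pair, $a<b$, and every $p_i$ takes both values $a$ and $b$ in every period. Since $x_i(t)\in\{a,b\}$, we can write $x_i(t)=p_i(t-\tau_i(t))$ with periodic delays $0\le\tau_i(t)<nL$.
\end{proof}

\section{Conclusions}\label{sec_conc}
We have determined the step sizes for which the distributed reflected appraisal mechanism is insensitive to the timing of appraisals. In continuous time, and in discrete time with $h\le\frac12$, every admissible trajectory on a fixed strongly connected network of at least three individuals converges to the DeGroot-Friedkin limit. The prediction of the original model thus requires neither consensus on each issue, nor simultaneous appraisals, nor prompt ones. For every larger step size, including that of \cite{Xu}, lags alone can keep power oscillating in a perfectly symmetric group.

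Several questions remain. The threshold $\frac12$ is sharp over all networks, but a particular network may tolerate a larger step. For $\frac12<h<1$, our oscillations use time-varying delays, and we do not know the threshold for constant delays. Finally, our lags separate perceived power from self-confidence. Delays in the transmission of perceived power between neighbors are not covered, and would require accounting for the power in transit.

\end{document}
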